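# The Optimal Slater Point for Large Scale Convex Regression Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator in convex regression solves a quadratic program with one constraint for each ordered pair of observations. Aybat and Wang bound its dual variables using a strictly feasible (Slater) point, which they take to be a paraboloid. We determine the best such point when the $N$ locations are sampled from a density $p$ on a convex domain in $\mathbb R^n$. To leave unit slack in the dualized constraints, the paraboloid needs height of order $N^{4/n}$. The optimal height is of order $(N^2\log N)^{1/n}$. After rescaling, the optimal point converges to the solution of the Monge–Ampère equation $\det D^2U=\omega^2p^2$, where $\omega$ is the volume of the unit ball. This gives exact asymptotics, in every dimension, for the best uniform bound on the multipliers, the inradius of the cone of convex data, and the longest expected life of a martingale on random points.

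## 1 Introduction

*Convex regression* (CR) estimates a convex function $f_0$ from responses $\bar y_i=f_0(x_i)+\varepsilon_i$ observed at locations $x_1,\dots,x_N\in\mathbb R^n$. The least squares estimator goes back to Hildreth [9], and its multivariate consistency is proved in [12,17]. It is computed from the quadratic program

$$
\min_{y,\xi}\Big\{\tfrac12|y-\bar y|^2:\ y_j-y_i-\xi_i^\top(x_j-x_i)\ge0,\quad i\ne j\Big\}. \tag{1}
$$

Methods for large instances are developed in [2,4,13,18], and the facets of the cone of convex data on planar grids are described in [15].

Aybat and Wang [2] split the observations into blocks and dualize the constraints that join different blocks. Their iteration bounds and their continuation scheme rest on an estimate for all nearly optimal dual solutions [2, Lemmas 2 and 3]. They derive it from a paraboloid, whose slack is governed by the closest pair of locations in different blocks. It is natural to ask what the best Slater point looks like, and how much better it is. To our knowledge this question has not been studied.

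In this paper, we answer it for random locations. Let $M$ be the number of unordered pairs in different blocks. Theorem 1 shows that the optimal Slater point, divided by $(M\log N)^{1/n}$, converges to the convex solution of

$$
\det D^2U=\omega^2p^2\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega. \tag{2}
$$

As a special case, take $N$ uniform points in an ellipsoid. The largest expected number of jumps of a martingale confined to these points is

$$
\frac{1+o_P(1)}2\left(\binom N2\log N\right)^{1/n}.
$$

The closest limit theorems concern other objects. Calder and Smart [3] found the limit shape of convex hull peeling, at scale $N^{2/(n+1)}$, up to a constant that they leave undetermined. Kalinin et al. [11] proved that the least tropical roof with corners at $N$ planar points, divided by $\sqrt N$, has a Monge–Ampère limit. Our auxiliary functions $w_F$ below are defined in a similar extremal way. Deshayes et al. [6] obtain convex envelopes from games on random geometric graphs. The distinctive feature of our problem is that the limit is produced by a vanishing fraction of the points. These form close pairs, and all dyadic distances between $N^{-2/n}$ and $N^{-1/n}$ contribute equally.

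The upper bound combines a leave-one-pair-out argument with the Blaschke–Santaló inequality. The lower bound uses a superadditive quantity, as is customary in stochastic homogenization [1,5]. It also uses the classical radial Monge–Ampère solution with a conical singularity, whose extremal role in Alexandrov-type estimates is studied by Jin, Tu and Xiong [10].

**Notations:** $|\cdot|$ denotes Euclidean norm or Lebesgue measure, $B(x,r)$ is a ball, and $\omega=|B(0,1)|$. We write $\partial u$ for the subdifferential and $u'(x;z)$ for the directional derivative. Cubes are axis-parallel. The dimension $n\ge1$ is fixed. Constants $C$ do not depend on $N$ or on the running indices $k,q$.

## 2 Methodology

Write the constraints of (1) as $A_1y+A_2\xi\ge0$.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$ is bounded, open and convex. The locations are i.i.d. with a density $p\in C(\bar\Omega)$ that is positive in $\Omega$. The indices are split deterministically into $K$ blocks of equal size, where $2\le K\le N$ may depend on $N$.

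Call $\{i,j\}$ a *cross pair* if $i$ and $j$ lie in different blocks. Let $b_{ij}=1$ for cross pairs and $b_{ij}=0$ otherwise. The case $K=N$ corresponds to dualizing every constraint. Set

$$
M\triangleq\tfrac12N^2(1-1/K),\qquad a_N\triangleq(M\log N)^{1/n}.
$$

### 2.1 Optimal Slater Point

**Definition 1.** Let $\mathcal S\triangleq\{y:\ A_1y+A_2\xi\ge b\text{ for some }\xi\}$, and let $\tau\triangleq\min_{y\in\mathcal S}(\max_iy_i-\min_iy_i)$.

The polyhedron $\mathcal S$ contains a steep paraboloid and is invariant under adding constants. It is closed under componentwise maxima: at index $i$, use the $\xi_i$ of whichever vector is larger there. Hence $\mathcal S\cap\{y\le0\}$ has a largest element $y^\circ$, and $\tau=\|y^\circ\|_\infty$. We call $y^\circ$ the *optimal Slater point* and fix a corresponding $\xi^\circ$. Linear programming duality gives three interpretations.

**Lemma 1.**

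1. *For every $\bar y$, the solution $y^*$ of (1) and every optimal multiplier $\theta$ satisfy $b^\top\theta\le\frac\tau2\|y^*-\bar y\|_1$. The constant $\tau/2$ is the best possible.*
2. *The number $-y_i^\circ$ is the supremum of the expected number of block changes, over martingales with values in $\{x_1,\dots,x_N\}$ that start at $x_i$.*
3. *If $K=N$, then $1/\tau$ is the largest radius of an $\ell_\infty$-ball that lies in the cone of feasible $y$ and has center in $[-1,1]^N$.*

*Proof.* (1) By duality,

$$
\tau/2=\min_{y\in\mathcal S}\|y\|_\infty=\max\{b^\top\theta:\ \theta\ge0,\ A_2^\top\theta=0,\ \|A_1^\top\theta\|_1\le1\}.
$$

Optimal multipliers satisfy $A_2^\top\theta=0$ and $A_1^\top\theta=y^*-\bar y$, which gives the bound. A maximizer $\theta$ above is an optimal multiplier for $\bar y=-A_1^\top\theta$, with primal solution $(0,0)$. This gives sharpness.

(2) Let $T_i$ be the supremum. Along any such martingale, the value of $y^\circ$ minus the number of block changes so far is a submartingale. Thus $T_i\le-y_i^\circ$. Conversely, $T_i\ge\sum_j\pi_j(b_{ij}+T_j)$ for each probability vector $\pi$ with barycenter $x_i$. Farkas' lemma gives $-T\in\mathcal S$, so $-T\le y^\circ$.

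(3) The ball of radius $r$ about $y$ lies in the cone if and only if $y/(2r)\in\mathcal S$. Sufficiency is immediate. For necessity, obtain $\xi_i$ after raising $y_i$ by $r$ and lowering all other coordinates by $r$. ∎

### 2.2 Monge–Ampère Measure

For convex $u$, let $\mu_u(E)\triangleq|\partial u(E)|$. Let $\Delta u$ be the distributional Laplacian, and let $\nabla^2u$ be the density of the absolutely continuous part of the distributional Hessian. We use the following standard facts [7,8,14].

* **(F1)** The measure $\mu_u$ is Borel, and its absolutely continuous part has density $\det\nabla^2u$. The slopes that are subgradients at two different points form a null set.
* **(F2)** Under locally uniform convergence, $\mu_u$ and $\Delta u$ converge weakly. Subgradients at points converging in the domain are bounded, and their limits are subgradients. A sequence with locally bounded Laplacian masses has a locally uniformly convergent subsequence after subtracting supporting affine functions at a fixed point.
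* **(F3)** If $u\in C(\bar\Omega)$ is convex and vanishes on $\partial\Omega$, then $|u(x)|^n\le C\operatorname{dist}(x,\partial\Omega)\,\mu_u(\Omega)$. Hence such functions with bounded total mass are relatively compact in $C(\bar\Omega)$.
* **(F4)** If $\mu_u\ge\mu_v$ on a bounded open set $O$ and $u,v\in C(\bar O)$, then $u-v$ attains its maximum on $\partial O$. Problem (2), read as $\mu_U=\omega^2p^2dx$, has a unique convex solution in $C(\bar\Omega)$.

For $G\in SL_n(\mathbb Q)$ and a cube $Q$, define

$$
\mathcal L_{G,Q}(u)\triangleq\frac{\Delta(u\circ G)(Q)}{n|Q|}.
$$

This functional is linear in $u$, and $\mathcal L_{G,Q}(|x|^2/2)\ge1$. If $Q$ is closed and $GQ$ lies in the open domain of $u$, then lower bounds on $\mathcal L_{G,Q}$ pass to locally uniform limits.

**Lemma 2.** *Let $g\ge0$ be continuous on an open subset $O$ of the domain of a convex function $u$. Suppose $\mathcal L_{G,Q}(u)\ge\min_{GQ}g$ for all $G\in SL_n(\mathbb Q)$ and all closed dyadic cubes $Q$ with $GQ\subset O$. Then $\det\nabla^2u\ge g^n$ a.e. in $O$.*

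*Proof.* Differentiation of measures gives $\operatorname{tr}(G^\top\nabla^2u\,G)\ge ng$ a.e., simultaneously for all $G$. The infimum of the left side over $G$ is $n(\det\nabla^2u)^{1/n}$. ∎

**Definition 2.** For convex $u$, let

$$
J(u;x,x')\triangleq u'(x;x-x')+u'(x';x'-x)=\max_{\xi\in\partial u(x),\ \xi'\in\partial u(x')}(\xi'-\xi)^\top(x'-x).
$$

We call $u$ *admissible* for a colored point set if $J(u;x,x')\ge2$ for any two of its points that have different colors and lie in the domain of $u$.

The functional $J$ is nonnegative, linear in $u$, and invariant under affine changes of variable. We color the locations by their blocks. If $(y,\xi)$ satisfies $A_1y+A_2\xi\ge b$, then any convex function with these values and subgradients is admissible. To see this, add the constraints $(i,j)$ and $(j,i)$.

### 2.3 Construction by Kinks

Let $c\in\Omega$ and $z\ne0$. A convex function $u$ *has the kink* $(c,z)$ if $u'(c;z)+u'(c;-z)\ge2$. Equivalently,

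$$
u(c+tz)+u(c-tz)-2u(c)\ge2t\quad\text{whenever }t>0\text{ and }c\pm tz\in\Omega. \tag{3}
$$

We call $c$ the *center* of the kink. A convex function that dominates $u$ and agrees with it at $c$ inherits the kink. In particular, the maximum of two functions with a given kink has that kink.

For a finite family $F$ of kinks, let $w_F$ be the supremum of all nonpositive convex functions on $\Omega$ that have every kink in $F$. A sum of steep cones vanishing on $\partial\Omega$ is a competitor. So $w_F$ extends continuously by zero to $\partial\Omega$. By (3), $w_F$ itself has every kink in $F$.

The measure $\mu_{w_F}$ is concentrated on the centers. Indeed, the convex envelope of the values of $w_F$ at the centers and on $\partial\Omega$ is a competitor dominating $w_F$, so it equals $w_F$. Every other point of $\Omega$ is therefore interior to a segment on which $w_F$ is affine, and (F1) applies.

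The next lemma bounds the mass of one new kink, whatever the other kinks are.

**Lemma 3.** *Fix $F$ and a point $c\in\Omega$ that is not a center of $F$. Let $w_z\triangleq w_{F\cup\{(c,z)\}}$ and $D_z\triangleq\partial w_z(c)$. Then*

$$
\big|\{z:\ |D_z|>s\}\big|\le\omega^2/s\qquad\text{for all }s>0.
$$

*Proof.* First, the sets $D_z$ form a chain under inclusion. Suppose $a\triangleq w_z(c)-w_{z'}(c)\ge0$. The function $\max\{w_{z'},w_z-a\}$ has the kinks in $F$. It also has the kink $(c,z')$, since it dominates $w_{z'}$ with equality at $c$. By maximality, $w_{z'}\ge w_z-a$, with equality at $c$. Hence $D_z\subset D_{z'}$.

Second, if $|D_z|>0$, then $w_z'(c;z)+w_z'(c;-z)=2$. Indeed, $w_z\le w_F$, and $w_z\ne w_F$ because $\mu_{w_F}(\{c\})=0$. If the sum exceeded $2$, then $(1-\epsilon)w_z+\epsilon w_F$ would be a larger competitor for small $\epsilon$.

Thus $z$ belongs to the polar body $P_z$ of $\frac12(D_z-D_z)$. The Blaschke–Santaló inequality says that the volumes of an origin-symmetric convex body and its polar have product at most $\omega^2$. The Brunn–Minkowski inequality gives $|\frac12(D_z-D_z)|\ge|D_z|$. See [16] for both. Hence $|P_z|\le\omega^2/|D_z|$.

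The set in the lemma is therefore covered by a chain of convex bodies, each of volume at most $\omega^2/s$. The chain is ordered by the real number $w_z(c)$, so its union is a countable increasing union and obeys the same bound. ∎

**Lemma 4.** *There are random convex functions $u_N,v_N\in C(\bar\Omega)$, with $u_N\le0$ and $v_N=0$ on $\partial\Omega$, and events $E_N$ with $\mathbb P(E_N)\to1$, such that:*

1. *the values $u_N(x_i)$, with any subgradients $\xi_i\in\partial u_N(x_i)$, satisfy $A_1y+A_2\xi\ge b$;*
2. *$\|u_N-v_N\|_\infty/a_N\to0$ in probability;*
3. *$\limsup_N a_N^{-n}\,\mathbb E[1_{E_N}\mu_{v_N}(\Omega)]\le\omega^2\int p^2$.*

*Proof.* Let $\rho\triangleq(\log N)^{-1/4}$ and $r\triangleq(\rho/N)^{1/n}$. Form the graph whose edges are the cross pairs at distance at most $r$. To an edge $\{i,j\}$ assign the kink

$$
(c,z)=\big(\tfrac12(x_i+x_j),\ x_j-x_i\big).
$$

Almost surely the centers are distinct. Order the edges of each connected component lexicographically. Let $F_q$ consist of the kinks of the $q$-th edges of the components. With $R_0\triangleq\sup_\Omega|x|$, put

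$$
v_N\triangleq w_{F_1},\qquad u_N\triangleq\sum_{q\ge1}w_{F_q}+r^{-2}(|x|^2-R_0^2).
$$

Each summand contributes nonnegative slack to every constraint. The quadratic gives slack at least $1$ to pairs at distance above $r$. Along an edge, the derivative of $t\mapsto w_{F_q}(x_i+t(x_j-x_i))$ jumps by at least $2$ at $t=\frac12$ for some $q$. This also gives slack at least $1$, and part 1 follows.

Let $\phi(s)\triangleq\min\{\omega/N,\omega^2/s\}$. We claim that, for large $N$ and all $s>0$,

$$
\mathbb E\,\#\{\text{atoms of }\mu_{w_{F_q}}\text{ of mass}>s\}\le\pi_qM\phi(s), \tag{4}
$$

where $\pi_1=\int p^2+o(1)$ and $\sum_{q\ge2}\pi_q^{1/n}\to0$.

Fix $q$, a cross pair $\{i,j\}$, and an index set $I\supset\{i,j\}$ of size $k$. Let $F$ be the family $F_q$ computed from the points outside $I$ alone. If $I$ is a component and $\{i,j\}$ is its $q$-th edge, then $F_q=F\cup\{(c,z)\}$. Condition on the points outside $I$. The change of variables $(x_i,x_j)\mapsto(c,z)$ has Jacobian $1$. By Lemma 3, for almost every $c$,

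$$
\big|\{z:\ |z|\le r,\ |D_z|>s\}\big|\le\phi(s).
$$

By uniform continuity of $p$, the components with $k=2$ contribute at most $(\int p^2+o(1))M\phi(s)$ to (4). They contribute only when $q=1$.

For $k\ge3$, the component has a spanning tree containing $\{i,j\}$. Given $x_i$ and $x_j$, this has probability at most $k^{k-2}(Cr^n)^{k-2}$. There are at most $N^{k-2}/(k-2)!$ choices of $I$. So these components contribute at most $(C\rho)^{k-2}M\phi(s)$, and only when $q\le k^2$. Since $\sum_{k\ge3}k^2(C\rho)^{(k-2)/n}\to0$, the claim follows.

Let $E_N$ be the event that no atom, for any $q$, has mass above $N^2\log N$. By (4), $\mathbb P(E_N^c)\le C/\log N$. Moreover,

$$
\mathbb E[1_{E_N}\mu_{w_{F_q}}(\Omega)]\le\pi_qM\int_0^{N^2\log N}\phi(s)\,ds=(1+o(1))\,\pi_q\,\omega^2a_N^n,
$$

uniformly in $q$. Taking $q=1$ proves part 3. By (F3) and Jensen's inequality,

$$
\mathbb E\Big[1_{E_N}\sum_{q\ge2}\|w_{F_q}\|_\infty\Big]\le Ca_N\sum_{q\ge2}\pi_q^{1/n}=o(a_N).
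$$

Since $r^{-2}=o(a_N)$, part 2 follows. ∎

### 2.4 Cost of a Single Close Pair

We next show that no Slater point does asymptotically better. The first step is deterministic: a jump of the gradient forces a definite excess of Laplacian.

**Lemma 5.** *Let $u$ be convex on $\mathbb R^n$ with $\det\nabla^2u\ge1$ a.e. Then $\sigma\triangleq\Delta u-n\,dx$ is a nonnegative measure, and*

$$
\sigma(\mathbb R^n)\ge\omega\big(\tfrac12\operatorname{diam}\partial u(0)\big)^n.
$$

*Proof.* Nonnegativity follows from the arithmetic–geometric mean inequality. The case $n=1$ is immediate. Assume $n\ge2$ and $S\triangleq\sigma(\mathbb R^n)<\infty$.

For $n\ge3$, let $h\le0$ be the Newtonian potential with $\Delta h=\sigma$. For $n=2$, let

$$
h(x)\triangleq\frac1{2\pi}\int\log\frac{|x-v|}{1+|v|}\,d\sigma(v)\le\frac S{2\pi}\log(1+|x|).
$$

The spherical mean $\bar h(r)$ satisfies $0\le\bar h'(r)\le Sr^{1-n}/(n\omega)$. So the spherical means of $|h|$ are $O(\log r)$.

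The spherical means of $|u|$ are $O(r^2)$, because $u$ has an affine minorant and $\Delta u(B(0,r))=O(r^n)$. Hence the harmonic function $H\triangleq u-|x|^2/2-h$ is a polynomial of degree at most two. As $R\to\infty$, the convex functions $u(Rx)/R^2$ converge in $L^1_{\rm loc}$, hence locally uniformly, to a quadratic with Hessian $I+D^2H$. This Hessian has trace $n$, and its determinant is at least $1$ by (F2). Thus $D^2H=0$. After subtracting an affine function, $u=|x|^2/2+h$.

Fix $m$ with $\omega m^n>S$, and let

$$
V(x)\triangleq\int_0^{|x|}(t^n+m^n)^{1/n}dt.
$$

Then $\det D^2V=1$ away from $0$, and $\partial V(0)=\bar B(0,m)$. The radial derivative of $V$ is $r+\frac{m^n}nr^{1-n}+O(r^{1-2n})$. We claim that

$$
\sup(u-V)>\limsup_{|x|\to\infty}(u-V).
$$

For $n=2$, the right side is $-\infty$. For $n\ge3$, the function $|x|^2/2-V$ has a finite limit $c_\infty$ at infinity, and the right side is at most $c_\infty$. The spherical means of $u-V$ tend to $c_\infty$ and are eventually strictly decreasing. So the left side exceeds $c_\infty$.

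Applying (F4) on large punctured balls shows that $u-V$ is maximal at $0$. Therefore $\partial u(0)\subset\bar B(0,m)$. Now let $\omega m^n\downarrow S$. ∎

We need a version with finitely many linear hypotheses. Choose finite sets $\mathcal G_1\subset\mathcal G_2\subset\cdots$ with union $SL_n(\mathbb Q)$, such that $\|G^{-1}\|\le L$ for $G\in\mathcal G_L$. Let $\mathcal T_L(x)$ be the finite set of pairs $(G,Q)$ where $G\in\mathcal G_L$, $Q$ is an open dyadic cube of side $2^{-L}$, and $GQ\subset(0,1)^n\setminus B(x,1/L)$.

**Lemma 6.** *For each $\epsilon\in(0,\frac14)$ there are $s_0>0$ and $L\ge2$ with the following property. Let $x\in[\epsilon,1-\epsilon]^n$ and $x'\in(0,1)^n$ satisfy $0<|x-x'|\le1/L$, and let $s\in[s_0,4s_0]$. If $u$ is convex on $(0,1)^n$ and*

$$
J(u;x,x')\ge2s|x-x'|,\qquad\mathcal L_{G,Q}(u)\ge1\ \text{ for all }(G,Q)\in\mathcal T_L(x),
$$

*then $\Delta u((0,1)^n)\ge n+(1-\epsilon)\omega s^n$.*

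*Proof.* There is $R$ such that every convex $v$ on $B(0,R)$ with $\det\nabla^2v\ge1$ a.e. and $\operatorname{diam}\partial v(0)\ge2$ satisfies

$$
(\Delta v-n\,dx)(B(0,R))>(1-\epsilon)\omega. \tag{5}
$$

Otherwise, by (F1) and (F2), counterexamples with $R\to\infty$ would have a limit contradicting Lemma 5. Put $s_0\triangleq\epsilon/(4R)$.

Suppose that the assertion fails for every $L$. By (F2), a subsequence of counterexamples converges, modulo affine functions, to some $(u,x,s)$ with

$$
\operatorname{diam}\partial u(x)\ge2s,\qquad\Delta u((0,1)^n)\le n+(1-\epsilon)\omega s^n.
$$

Subdividing cubes and passing to the limit shows that $\mathcal L_{G,Q}(u)\ge1$ for every $G$ and every closed dyadic $Q$ with $GQ\subset(0,1)^n\setminus\{x\}$. Lemma 2 gives $\det\nabla^2u\ge1$ a.e., so $\Delta u\ge n\,dx$. Then $v=s^{-2}u(x+s\,\cdot)$ contradicts (5). ∎

### 2.5 Accumulation over Scales

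Fix $K\ge2$ and let $\kappa\triangleq1-1/K$. Let $X$ be a unit-intensity Poisson process on $\mathbb R^n$, with independent uniform colors in $\{1,\dots,K\}$. Fix

$$
0<\beta<\beta^*\triangleq\tfrac12\kappa n\omega^2\log2.
$$

Choose $\epsilon\in(0,\frac14)$ with $(1-2\epsilon)^{n+1}\beta^*>\beta$, and take $s_0$ and $L$ from Lemma 6. For $k\ge1$, put

$$
\lambda_k\triangleq(\beta k)^{1/n},\qquad\delta_k\triangleq(s_0\lambda_k2^{k+1})^{-1}.
$$

**Definition 3.** Let $X^k$ consist of the points of $X$ at distance more than $\delta_k$ from all others. For an open cube $Q$ of side $2^k$, let

$$
Y_k(Q,X)\triangleq\min\Big\{k^3,\ \inf\{\mathcal L_{I,Q}(u):\ u\text{ convex on }Q\text{ and admissible for }X^k\}\Big\},
$$

and let $\Lambda_k\triangleq\mathbb E\,Y_k(Q,X)$.

By (F2), the infimum is lower semicontinuous in the points, hence measurable. Two properties follow from the definition.

* **(P1)** $Y_{k+1}(Q,X)$ is at least the average of $Y_k$ over the $2^n$ subcubes of half the side. In particular, $\Lambda_k$ is nondecreasing.
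* **(P2)** Adding to $X$ two points within distance $\delta_k$ of each other cannot increase $Y_k$.

**Lemma 7.** $\liminf_k\Lambda_k/\lambda_k\ge1$.

*Proof.* We first show that, for large $k$ with $\Lambda_k\le\lambda_k$,

$$
\Lambda_{k+1}-\Lambda_k\ge\lambda_{k+1}-\lambda_k-\frac Ck(\Lambda_k-\Lambda_j),\qquad j\triangleq k+1-L. \tag{6}
$$

Let $\ell\triangleq2^{k+1}$ and $Q\triangleq(0,\ell)^n$. Write $Y(X)\triangleq Y_{k+1}(Q,X)$, and let $\bar Y(X)$ be the average in (P1).

*Isolating a pair.* Define

$$
\mathcal D\triangleq\{(x,x'):\ x\in\ell[\epsilon,1-\epsilon]^n,\ \delta_{k+1}<|x-x'|\le\delta_k\}.
$$

Then $|\mathcal D|\le\omega(\ell\delta_k)^n\le C/k$. Let $E_x$ be the event that $X$ has no point in $\bar B(x,2\delta_k)$ and $X\cap Q\subset X^k$. We have $\mathbb P(E_x^c)\le C/k$.

At most two ordered pairs $(x,x')\in\mathcal D$ of points of $X$ satisfy $X\setminus\{x,x'\}\in E_x$, since any two such pairs consist of the same points. Also $Y\ge\bar Y$. Apply the Mecke formula, which expresses the expected sum over ordered pairs of Poisson points as an integral with the pair inserted. This gives

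$$
\Lambda_{k+1}-\Lambda_k\ge\frac\kappa2\int_{\mathcal D}\mathbb E\big[1_{E_x}\,(Y-\bar Y)(X\cup\{x,x'\})\big]\,dx\,dx', \tag{7}
$$

where $x$ and $x'$ receive different colors. By (P2), the subtracted expectation is at most $\Lambda_k$.

*Smaller scales.* Fix $(x,x')\in\mathcal D$. For $\alpha=(G,Q')\in\mathcal T_L(x/\ell)$, let

$$
Z_\alpha\triangleq Y_j(\ell Q',G^{-1}X).
$$

Since $G^{-1}X$ has the law of $X$, we have $\mathbb EZ_\alpha=\Lambda_j$.

For large $k$, the variable $Z_\alpha$ is independent of $X\cap\bar B(x,2\delta_k)$. Moreover, $\|G^{-1}\|\delta_k\le2^{L-1}\delta_k\le\delta_j$. So by (P2), inserting a pair at distance at most $\delta_k$ cannot increase $Z_\alpha$. Treat the first way in which $E_x$ can fail by independence, and the second by the Mecke formula. We get

$$
\mathbb E[Z_\alpha1_{E_x^c}]\le\omega\big((2\delta_k)^n+(\ell\delta_k)^n\big)\Lambda_j.
$$

Hence

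$$
\mathbb E[Z_\alpha\mid E_x]\ge(1-C/k)\Lambda_j. \tag{8}
$$

*Gain from the pair.* For a vector $\zeta=(\zeta_\alpha)$, let $\Phi(\zeta)$ be the infimum of $\mathcal L_{I,Q}(u)$ over convex $u$ on $Q$ such that

$$
J(u;x,x')\ge2,\qquad\mathcal L_{G,\ell Q'}(u)\ge\zeta_\alpha\ \text{ for all }\alpha=(G,Q').
$$

The objective and the constraints are linear in $u$, so $\Phi$ is convex and nondecreasing.

Testing with $\frac12k^3|\cdot|^2+|\cdot-x|/|x-x'|$ gives $\Phi(Z)\le k^3+C\lambda_k\le(k+1)^3$ for large $k$. On $E_x$, the points $x$, $x'$ and all points of $X\cap Q$ belong to $(X\cup\{x,x'\})^{k+1}$. Consequently,

$$
Y(X\cup\{x,x'\})\ge\Phi(Z)\quad\text{on }E_x. \tag{9}
$$

Apply Lemma 6 to $u(\ell\,\cdot)/(\lambda_k\ell^2)$, with $s=(\lambda_k\ell|x-x'|)^{-1}\in[s_0,4s_0]$. It gives

$$
\Phi(\lambda_k\mathbf 1)\ge\lambda_k+\psi,\qquad\psi\triangleq\frac{(1-\epsilon)\,\omega}{n\lambda_k^{n-1}\ell^n|x-x'|^n}\le C\lambda_k.
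$$

Adding $\frac12(\lambda_k-t)|\cdot|^2$ to a competitor shows that $\Phi(t\mathbf 1)\ge t+\psi$ for all $t\le\lambda_k$. Since $\Lambda_j\le\Lambda_k\le\lambda_k$, Jensen's inequality with (8) and (9) yields

$$
\mathbb E[1_{E_x}Y(X\cup\{x,x'\})]\ge\Lambda_j+\psi-C\lambda_k/k.
$$

Polar coordinates and $\delta_k/\delta_{k+1}\ge2$ give

$$
\frac\kappa2\int_{\mathcal D}\psi\ge(1-2\epsilon)^{n+1}\frac{\beta^*}{n\lambda_k^{n-1}}.
$$

On the other hand, $\lambda_{k+1}-\lambda_k\le\beta/(n\lambda_k^{n-1})=\lambda_k/(nk)$. Insert these estimates in (7). By the choice of $\epsilon$, the error $C\lambda_k/k^2$ is absorbed for large $k$. This proves (6).

*Summation.* Fix a large $k_0$ and let $k_2>k_0$. Let $k_1\in[k_0,k_2]$ be minimal such that $\Lambda_k\le\lambda_k$ for all $k_1\le k<k_2$. Either $k_1=k_0$ or $\Lambda_{k_1}>\lambda_{k_1-1}$. In both cases $\Lambda_{k_1}\ge\lambda_{k_1}-\lambda_{k_0}$. Sum (6) over $k_1\le k<k_2$, using $\sum(\Lambda_k-\Lambda_{k+1-L})\le L\Lambda_{k_2}$. We obtain

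$$
(1+CL/k_0)\,\Lambda_{k_2}\ge\lambda_{k_2}-\lambda_{k_0}.
$$

Let $k_2\to\infty$, and then $k_0\to\infty$. ∎

We now return to the sample in Assumption 1.

**Lemma 8.** *Let $G\in SL_n(\mathbb Q)$, let $Q$ be a closed cube with $GQ\subset\Omega$, and let $t<\min_{GQ}(\omega p)^{2/n}$. With probability tending to one, every convex $u$ on $\Omega$ that is admissible for the sample satisfies $\mathcal L_{G,Q}(u)\ge ta_N$.*

*Proof.* Suppose first that there is a fixed number $K$ of colors, each with $(1+o(1))N/K$ points. Let $p_0\triangleq\min_{GQ}p$, fix a small $\eta>0$, and put $\nu\triangleq(1-\eta)p_0N$. By Poissonization and thinning, with probability tending to one the sample contains the restriction to $GQ$ of a colored Poisson process of intensity $\nu$.

The map $\nu^{1/n}G^{-1}$ turns this process into $X$, and turns $GQ$ into a cube of volume $\nu|Q|$. Let $k\triangleq\lfloor(1-\eta)\log N/(n\log2)\rfloor$. A grid of cubes of side $2^k$ fills a fraction $1-o(1)$ of it, and the number of these cubes is of order $N^\eta$. Their variables $Y_k$ are bounded by $k^3$, and for large $k$ those of nonadjacent cubes are independent. By Chebyshev's inequality and Lemma 7, their average is at least $(1-o_P(1))\lambda_k$.

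Undoing the scaling, we have simultaneously for all admissible $u$,

$$
\mathcal L_{G,Q}(u)^n\ge(1-o_P(1))\,\nu^2\beta k=(1-o_P(1))(1-\eta)^3\frac\beta{\beta^*}\,\omega^2p_0^2\,\frac{\kappa N^2}2\log N.
$$

For constant $K$, take $\eta$ small and $\beta$ close to $\beta^*$. If $K\to\infty$, merge the blocks into $K'$ asymptotically equal groups. This only weakens admissibility, and we may take $K'$ large. Every subsequence has a further subsequence of one of these two types. ∎

### 2.6 Limit Shape

**Theorem 1.** *Under Assumption 1, let $U$ solve (2). Then, in probability,*

$$
\max_{1\le i\le N}\left|\frac{y_i^\circ}{(M\log N)^{1/n}}-U(x_i)\right|\to0,\qquad\frac{\tau}{(M\log N)^{1/n}}\to\|U\|_\infty.
$$

*Proof.* We first identify the limit of the functions in Lemma 4. By that lemma and (F3), the sequence $1_{E_N}v_N/a_N$ is tight in $C(\bar\Omega)$. Let $W$ be a subsequential limit in law. It vanishes on $\partial\Omega$, and it is also the limit of $u_N/a_N$.

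Each $u_N$ is admissible. By Lemma 8 and the portmanteau theorem, $W$ almost surely satisfies the countably many hypotheses of Lemma 2 with $g=(\omega p)^{2/n}$. Thus $\mu_W\ge\omega^2p^2dx$.

Total Monge–Ampère mass is lower semicontinuous, so Lemma 4 also gives $\mathbb E\,\mu_W(\Omega)\le\omega^2\int p^2$. Hence $\mu_W=\omega^2p^2dx$ almost surely, and $W=U$. We conclude that $u_N/a_N\to U$ uniformly, in probability.

Next, define

$$
f_N(x)\triangleq\max\Big\{u_N(x),\ \max_i\big(y_i^\circ+\xi_i^{\circ\top}(x-x_i)\big)\Big\}.
$$

Maximality of $y^\circ$ gives $u_N(x_i)\le y_i^\circ$. Therefore $f_N(x_i)=y_i^\circ$ and $\xi_i^\circ\in\partial f_N(x_i)$. So $f_N$ is admissible, and it is nonpositive on the convex hull of the sample.

Every subsequence has a further subsequence along which the following hold almost surely:

* $u_N/a_N\to U$ uniformly;
* the sample becomes dense in $\Omega$;
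* the conclusion of Lemma 8 holds eventually, for each $G$, dyadic $Q$ and rational $t$ allowed there.

Along it, $f_N/a_N$ is locally bounded. Any locally uniform limit $f$ satisfies $U\le f\le0$, so it vanishes on $\partial\Omega$. Lemma 2 gives $\mu_f\ge\mu_U$, and (F4) gives $f\le U$. Hence $f_N/a_N\to U$ locally uniformly.

Near $\partial\Omega$ we use $U(x_i)-o(1)\le y_i^\circ/a_N\le0$. This proves the first assertion. The second follows because $\tau=\|y^\circ\|_\infty$ and the sample becomes dense. ∎

**Corollary 1.** *For uniform locations in an ellipsoid, $\tau=(\frac12+o_P(1))(M\log N)^{1/n}$.*

*Proof.* The number $\tau$ is affinely invariant. On the unit ball $p=1/\omega$, so $U=\frac12(|x|^2-1)$. ∎

By Lemma 1, Theorem 1 also gives the exact asymptotics of the multiplier constant, the martingale lifetime and the inradius.

## 3 Comparison with the Paraboloid

Let $\upsilon$ be the smallest squared distance of a cross pair. A first and second moment count shows that $\upsilon$ is of order $N^{-4/n}$ in probability. The paraboloid of [2] with unit slack therefore has height of order $N^{4/n}$. By Theorem 1, the optimal height is the square root of this, up to the factor $(\log N)^{1/n}$.

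The improvement extends to the regularized problem of [2], whose objective is $\frac12|y-\bar y|^2+\frac\gamma2|\xi|^2$. Let $g_\gamma$ be its partial dual function, in which only the cross constraints are dualized.

**Corollary 2.** *There are random variables $R_N=O_P(1)$, depending only on the locations, such that for all $\bar y$ and all $\gamma,\delta\ge0$, every $\delta$-optimal dual solution $\theta\ge0$ satisfies*

$$
\|\theta\|_1\le(M\log N)^{1/n}\big(\delta+|\bar y|^2+(1+\gamma)NR_N\big).
$$

*Proof.* Carry out the construction of Lemma 4 on a fixed open ball containing $\bar\Omega$. Its proof is unchanged, and with (F3) it gives $\|u_N\|_\infty=O_P(a_N)$. By convexity, the subgradients of $u_N$ on $\Omega$ are also $O_P(a_N)$.

Let $(y,\xi)$ be the values and subgradients of $u_N/a_N$ at the locations. Following [2, Lemma 2], evaluate the partial Lagrangian at this point. The optimal value is nonnegative, so

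$$
-\delta\le g_\gamma(\theta)\le\tfrac12|y-\bar y|^2+\tfrac\gamma2|\xi|^2-\|\theta\|_1/a_N.
$$

Rearranging gives the claim. ∎

Suppose that $f_0$, $\gamma$ and $\delta$ are bounded, and that the noise is i.i.d., independent of the locations, with finite positive variance. Then the dual bound used in [2] has order $N^{1+4/n}$, whereas Corollary 2 gives $O_P(N^{1+2/n}(\log N)^{1/n})$. These bounds concern all nearly optimal multipliers. The smallest optimal multiplier may be much smaller, so Theorem 1 is not a lower bound on the running time of any algorithm.

## 4 Conclusion

In this paper, we determined the optimal Slater point of convex regression with random locations. Its height is of order $(N^2\log N)^{1/n}$, and its shape solves a Monge–Ampère equation with an explicit constant. The Blaschke–Santaló inequality bounds the cost of a close pair from above, and the radial singular solution gives a matching bound from below. The proof gives no rate of convergence, and it does not cover partitions chosen after seeing the locations.
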